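# The price of finite precision in exact linear coded convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convolution of two complex vectors of comparable lengths on $P$ straggler-prone processors, when decoding may lose at most $b$ bits of precision. We allow every strategy that encodes linearly, gives each processor one convolution of a common length, and decodes linearly and exactly. With unlimited precision it is enough to collect outputs of total length about $N$, the length of the result. We prove that stable straggler tolerance doubles this requirement. Whatever the code, a set of processors with total output length at most $(2-\varepsilon)N$ is disabled by $O(b+\log P)$ further stragglers. Conversely, total length $2N$ and $\varepsilon P$ extra processors suffice for a condition number polynomial in $P$. For codes that combine $m,n=\Theta(P)$ pieces of the two vectors and tolerate a constant fraction of stragglers, the stable recovery threshold is asymptotically $2(m+n)$, twice the known algebraic optimum.

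We then determine the optimal exponent of the probability of missing a deadline, for independent shifted Weibull processor times, $N/P\to\infty$, and encoding and decoding time not counted. If $\log P\ll b\ll P$, the exponent at deadline $t$ equals the unlimited-precision exponent at deadline $t/2$. Between the earliest feasible deadline and twice that deadline, the best failure probability is $e^{-\Theta(b)}$.

## I. Introduction

Convolution underlies filtering, feature extraction and the solution of differential equations, and these applications run in floating-point arithmetic. Dutta, Cadambe and Grover [1] showed that coding helps a distributed convolution meet a deadline despite stragglers. They proposed the exponent of the failure probability as the figure of merit. Later work found the optimal recovery threshold of linear codes on pieces of the vectors [2], [3]. Those codes decode by polynomial interpolation, which amplifies errors exponentially when many processors straggle.

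In this paper we show that no linear code avoids this instability for free, and we find its exact asymptotic cost. Throughout, the two vectors have comparable lengths, and strategies are linear and exact in the sense of Section II. There are three contributions.

1. **A converse for all linear strategies** (Theorem 3). Processors whose outputs have total length at most $(2-\varepsilon)N$ can tolerate only $O(\log\kappa)$ stragglers at condition number $\kappa\ge P$. The bound is independent of $N$, so finer splitting of the vectors does not help. This is the main result.
2. **A matching strategy** (Theorem 2). Total length $2N$, plus $\varepsilon P$ processors, suffices with polynomial condition number for every straggler pattern. For codes on $m,n=\Theta(P)$ pieces with a constant fraction of stragglers, the best condition number therefore drops from exponential to polynomial at threshold $2(m+n)$ (Corollary 1).
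3. **The optimal deadline exponent** (Theorems 4 and 5). In the time model of [1], with $N/P\to\infty$, we compute the exponent for unlimited precision and for $\log P\ll b\ll P$. The two differ by a factor of two in the deadline. We also find a range of deadlines in which precision, rather than the number of processors, determines reliability.

Fault-tolerant convolution through polynomial residues goes back to [4], [5]. Yu, Maddah-Ali and Avestimehr obtained the threshold $m+n-1$ [2] and proved it optimal among linear codes on pieces [3], without regard to conditioning. For coded matrix products with $d$ stragglers, Fahim and Cadambe [6] and Ramamoorthy and Tang [7] obtained condition numbers $O(P^{2d})$ and $O(P^{d+5.5})$. The latter method was applied to convolutional layers in [8]. These bounds are polynomial only for constant $d$. Exponential lower bounds are known for Vandermonde matrices [9], [10], but they do not constrain other codes.

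Our converse factors out the desired Hankel forms, an idea familiar from bounds over finite fields [11]. It combines this with a frequency localization, the flattenings of Landsberg and Ottaviani [12], and restricted invertibility [13]. Our strategy uses the reduction to elementwise products from [3] and multiplication on algebraic curves [14], which has been used for coded computing over finite fields [15]. Stability comes from a curve with a spectral gap [16], through a heat-kernel bound on its Green's function in the spirit of [17].

## II. Assumptions and Problem Formulation

We wish to compute $a*x$ for $a\in\mathbb C^{N_1}$ and $x\in\mathbb C^{N_2}$. Put $N=N_1+N_2-1$. Vectors are identified with polynomials in $z$, so that $a*x=ax$. Vector norms are Euclidean, matrix norms are operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

**Assumption:** $\min\{N_1,N_2\}\ge\theta N$ for a fixed $\theta\in(0,1/2]$.

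The letters $c,C$ denote positive constants that may change from line to line. They depend only on fixed parameters such as $\theta$ and $\varepsilon$.

### Problem Formulation

A **$(P,\ell)$ linear strategy** consists of arbitrary linear maps $A_i:\mathbb C^{N_1}\to\mathbb C^\ell$ and $X_i:\mathbb C^{N_2}\to\mathbb C^\ell$ for $0\le i<P$, where $P\ge2$. Processor $i$ returns the cyclic convolution
$$y_i=(A_ia)\circledast(X_ix)\in\mathbb C^\ell .$$
By zero padding, this includes ordinary convolutions with output length $\ell$.

A *decoder* for a set $S$ of processors is a linear map $D$ with $D\big((y_i)_{i\in S}\big)=a*x$ for all $a,x$. The **condition number** of $S$ is
$$\kappa(S)=\max_i\|A_i\|\cdot\max_i\|X_i\|\cdot\min_D\|D\|,$$
with $\kappa(S)=\infty$ if there is no decoder. It is the worst-case amplification of errors in the outputs once the encoders are normalized. It cannot increase when $S$ grows. With a **precision budget** of $b$ bits, $S$ is *usable* if $\kappa(S)\le2^b$.

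The codes of [1]–[3] are **block strategies**. These cut $a$ and $x$ into $m$ and $n$ pieces of length $s$. Each processor convolves one linear combination of the pieces of $a$ with one linear combination of the pieces of $x$.

## III. The Residue Strategy

We first recall what unlimited precision allows. For an integer $k$, let $\omega=e^{2\pi\mathrm i/(k\ell)}$ and
$$R^{(k)}_jf=f(\omega^jz)\bmod(z^\ell-1),\qquad 0\le j<k .$$
These maps take products to cyclic convolutions. If $\deg f<k\ell$, entry $u$ of $R_j^{(k)}f$ is $\omega^{ju}f^{[u]}(e^{2\pi \mathrm ij/k})$, where $f^{[u]}(y)=\sum_tf_{u+t\ell}\,y^t$. Hence
$$\sum_j\|R^{(k)}_jf\|^2=k\|f\|^2. \tag{1}$$
The *residue strategy*, a case of [4], takes $A_i=X_i=R_i^{(P)}$.

**Theorem 1.** *In any linear strategy, a set $S$ with a decoder satisfies $|S|\ell\ge N$. In the residue strategy, every set with $|S|\ell\ge N$ has $\kappa(S)\le4^P$.*

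*Proof.* The products $ax$ span $\mathbb C^N$, which gives the first claim. Let $k=\lceil N/\ell\rceil$. In the residue strategy each polynomial $(ax)^{[u]}$ has degree less than $k$ and is observed at $k$ or more of the $P$-th roots of unity.

The distances from one root to all the others have product $P$, and each is at most $2$. So each Lagrange polynomial for $k$ of the roots has modulus at most $2^{k-1}2^{P-k}/P$ on the unit circle. The decoder thus has norm at most $2^P/\sqrt P$. The encoders have norm at most $\sqrt P$ by (1). ∎

## IV. The Stable Coded Convolution Strategy

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $P$ and all $N_1,N_2,\ell$, there is a $(P,\ell)$ linear strategy with*
$$\kappa(S)\le P^{C}\qquad\text{whenever}\qquad |S|\ge2\lceil N/\ell\rceil+\varepsilon P .$$
*The constant $C$ depends only on $\varepsilon$.*

Put $k=\lceil N/\ell\rceil$ and $\nu=\lfloor\varepsilon P/3\rfloor$. We may assume $k\le P/2$.

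### A. Construction

Fix a closed hyperbolic surface $\Sigma_0$ of genus $2$. A random degree-$\nu$ cover of $\Sigma_0$ has no new Laplace eigenvalue below $1/8$, with probability tending to one [16]. So for large $\nu$ there is a connected cover $\Sigma$ whose first nonzero eigenvalue is at least an absolute constant $\lambda>0$. It has genus $\nu+1$ and area $4\pi\nu$.

Fix $\lceil10/\varepsilon\rceil$ points of $\Sigma_0$. Their lifts to the hyperbolic plane are more than $2\varrho$ apart, for some $\varrho=\varrho(\varepsilon)>0$. Call their preimages in $\Sigma$ *marked*. There are at least $3P$ marked points. Let $\mathsf D$ be the divisor formed by $k+\nu$ of them, and choose $P+k$ others as *evaluation points*.

Let $\mathcal L(\mathsf D)$ be the space of meromorphic functions with poles bounded by $\mathsf D$. By Riemann's inequality it has a $k$-dimensional subspace. Evaluation is injective on this subspace, since $P+k>\deg\mathsf D$.

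Choose a $k\times k$ minor of largest modulus in the evaluation matrix. Call its points $q_0,\dots,q_{k-1}$ and the remaining points $p_0,\dots,p_{P-1}$. By Cramer's rule, the basis $f_j$ with $f_j(q_l)=\mathbf 1\{j=l\}$ satisfies $|f_j(p_i)|\le1$. The encoders are
$$A_i=X_i=\sum_{j<k}f_j(p_i)\,R^{(k)}_j .$$
By (1), their norms are at most $k$.

### B. Reconstruction

**Lemma 1.** *If $|S|\ge2k+3\nu$, then every $f\in\mathcal L(2\mathsf D)$ satisfies*
$$\max_j|f(q_j)|\le P^C\max_{i\in S}|f(p_i)|.$$

*Proof.* Let $\mathsf h_t$ be the heat kernel of $\Sigma$. It is the sum over lifts of the heat kernel of the hyperbolic plane, which is positive, decreases with distance and has mass one [18]. In particular, $\mathsf h_1(z,z)$ is bounded by its value on $\Sigma_0$. The spectral expansion then gives
$$|\mathsf h_t(z,w)-1/(4\pi\nu)|\le Ce^{-\lambda t}\qquad(t\ge1).$$
Put $T=1+\lambda^{-1}\log\nu$ and $\Gamma=2\pi\int_0^T\mathsf h_t\,dt\ge0$. The Green's function $2\pi\int_0^\infty(\mathsf h_t-1/(4\pi\nu))\,dt$ equals $\Gamma$ plus a constant plus $O(1/\nu)$.

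We claim that if $Y$ is a set of marked points, all at distance at least $\varrho$ from $w$, then
$$\sum_{y\in Y}\Gamma(y,w)\le CT. \tag{2}$$
Fix a lift $\tilde w$. For each lift $\tilde y$ of a point of $Y$, take the disc of radius $\varrho/2$ whose center lies at distance $\varrho/2$ from $\tilde y$ towards $\tilde w$. These discs are disjoint, and no point of a disc is farther from $\tilde w$ than its $\tilde y$ is. Monotonicity and unit mass give $\sum_{y\in Y}\mathsf h_t(y,w)\le C$ for all $t$, which proves (2).

Let $f\ne0$, and let $\mathsf Z=\operatorname{div}f+2\mathsf D$. This is an effective divisor of degree $2k+2\nu=O(\nu)$. Up to a constant $c_f$, the function $\log|f|$ is the Green potential of $2\mathsf D-\mathsf Z$. Applying (2) to the points of $\mathsf D$, we find at every evaluation point $z$ that
$$\log|f(z)|=c_f-\sum_{w\in\mathsf Z}\Gamma(z,w)+O(T). \tag{3}$$
Thus $\log|f(q_j)|\le c_f+CT$.

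Each $w\in\mathsf Z$ is within $\varrho$ of at most one marked point. So at least $\nu$ of the points $p_i$ with $i\in S$ are at distance at least $\varrho$ from all of $\mathsf Z$. By (2), the average over these points of the sum in (3) is at most $(2k+2\nu)CT/\nu=O(T)$. One of them therefore has $\log|f(p_i)|\ge c_f-CT$. Since $T=O(\log P)$, the lemma follows. ∎

*Proof of Theorem 2.* By Lemma 1, the map $(f(p_i))_{i\in S}\mapsto(f(q_j))_j$ is well defined for $f\in\mathcal L(2\mathsf D)$. It extends to a matrix $\Delta$ of norm at most $P^C$. Taking $f=f_lf_{l'}$ gives
$$\sum_{i\in S}\Delta_{ji}f_l(p_i)f_{l'}(p_i)=\mathbf 1\{j=l=l'\}. \tag{4}$$
Hence $\sum_i\Delta_{ji}y_i=R_j^{(k)}(ax)$. By (1), these residues determine $ax$ through a map of norm at most one. ∎

### C. Computational Complexity

The numbers $f_j(p_i)$ depend only on $P,k,\varepsilon$ and are fixed offline. We do not bound the cost of finding them. Given them, $\Delta$ is obtained as the least-norm solution of (4), in a number of operations polynomial in $P$. For $\ell\le N$, encoding and reconstruction then take $O(NP)$ operations. This is negligible against the per-processor cost $\ell\log\ell$ when $P^2=o(\log N)$, a somewhat stronger condition than the one in [1, Theorem 3].

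## V. A Limit on Every Linear Strategy

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and suppose $\min\{N_1,N_2\}\ge\theta N$. There is $C=C(\varepsilon,\theta)$ with the following property. For every $(P,\ell)$ linear strategy, every set $S$ with $|S|\ell\le(2-\varepsilon)N$ and every $\kappa\ge P$, there is $E\subseteq S$ such that*
$$|E|\le C\log\kappa\qquad\text{and}\qquad\kappa(S\setminus E)>\kappa .$$

We prove a statement about single multiplications. Write $\circ$ for the elementwise product, and $v_I$ for the restriction of $v$ to the coordinates in $I$.

**Proposition 1.** *Let $M\le(2-\varepsilon)N$ and $\kappa\ge2$. Let $U\in\mathbb C^{M\times N_1}$ and $V\in\mathbb C^{M\times N_2}$ have norm at most one, and put $v(a,x)=Ua\circ Vx$. Suppose that for every set $E$ of at most $d$ coordinates, some linear map of norm at most $\kappa\sqrt N$ takes $v(a,x)_{E^c}$ to $ax$ for all $a,x$. Then $d\le C\log\kappa$.*

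*Proof of Theorem 3.* Suppose $\kappa(S\setminus E)\le\kappa$ whenever $|E|\le d$. Scale so that $\max\|A_i\|=\max\|X_i\|=1$. Let $\Phi$ be the unitary Fourier matrix of order $\ell$. Stack the matrices $\Phi A_i/\sqrt P$ for $i\in S$ to form $U$, and form $V$ likewise. Then $(\Phi y_i)_{i\in S}=P\sqrt\ell\,v(a,x)$.

Any $d$ coordinates belong to at most $d$ processors, and $\kappa P\sqrt\ell\le\kappa^3\sqrt N$. Proposition 1, applied with $\kappa^3$, gives $d\le3C\log\kappa$. ∎

The idea behind Proposition 1 is as follows. The products contain $N$ dimensions of signal, so they contain at most $(1-\varepsilon)N$ dimensions of interference. We split the spectrum into narrow bands. We then find one set $J$, of clearly fewer than $N$ coordinates, on which the interference can be cancelled while almost every band, taken alone, remains visible. A rank argument shows that this needs nearly $N$ coordinates, unless the leakage between bands is amplified enormously.

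### A. Two Tools

Both lemmas are proved in Appendix A. The first is due to Landsberg and Ottaviani [12, Section 3].

**Lemma 2.** *Let $p,q\ge1$, $r=p+q-1$ and $\chi=\binom{r-1}{p-1}$. There are $\binom rp\times\binom r{p-1}$ matrices $\mathsf K_0,\dots,\mathsf K_{r-1}$ with entries in $\{0,\pm1\}$ such that:*

- *every linear combination of them has rank at most $\chi$;*
- *the block matrix $\mathsf K=(\mathsf K_{i+i'})_{0\le i<p,\ 0\le i'<q}$ is square of order $\chi r$ and invertible.*

**Lemma 3.** *Fix $\delta\in(0,1/2)$. Let $G\in\mathbb C^{M\times n}$ and $d\ge C(\delta)n$. Suppose $\|(G\gamma)_{E^c}\|\ge\|\gamma\|$ for all $\gamma$ and all $|E|\le d$. Let $T$ contain each coordinate independently with probability $\delta$. Then, with probability at least $1-\delta$, we have $\|(G\gamma)_T\|\ge d^{-2}\|\gamma\|$ for all $\gamma$.*

We also use restricted invertibility [13, Theorem 3.1]. If $v_1,\dots,v_M\in\mathbb C^n$ satisfy $\sum v_iv_i^*=\mathrm{Id}$ and $k<n$, then some $k$ of them have a Gram matrix with least eigenvalue at least $(1-\sqrt{k/n})^2\,n/M$.

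### B. Proof of Proposition 1

We may assume that $d$ exceeds any given constant. Note that $d<M<2N$. Put
$$\delta=\frac\varepsilon{40},\quad n_0=\Big\lceil\frac1{\theta\delta}\Big\rceil,\quad p=\Big\lfloor\frac{n_0N_1}N\Big\rfloor,\quad q=\Big\lfloor\frac{n_0N_2}N\Big\rfloor,\quad r=p+q-1 .$$
Then $1\le p,q\le n_0$ and $r\ge n_0-2\ge(1-\delta)n_0$. For a small constant $c_0$, put
$$g=\lfloor c_0d\rfloor,\qquad h=\Big\lfloor\frac{(1-\delta)N}{n_0g}\Big\rfloor,\qquad L=\Big\lfloor\frac{\delta\theta N}4\Big\rfloor .$$
Choose $c_0$ so small that $h\ge1/\delta$, that $h\ge(1-2\delta)N/(n_0g)$, and that Lemma 3 applies for $n\le2n_0g$.

**Step 1: Bands.** Write $z=e^{2\pi\mathrm i\vartheta}$ with $\vartheta\in\mathbb R/\mathbb Z$. Let $h'=\lceil2h/\delta\rceil$ and $g'=\lfloor L/h'\rfloor$, so that $g'\ge cd$. Let $\psi$ be the probability density proportional to
$$\Big(\frac{\sin\pi h'\vartheta}{h'\sin\pi\vartheta}\Big)^{2g'} .$$
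It is a trigonometric polynomial of degree at most $L$. The displayed function is at least $(2/\pi)^{2g'}$ for $|\vartheta|\le1/(2h')$, and at most $(2h'|\vartheta|)^{-2g'}$ for $|\vartheta|\le1/2$. So the mass of $\psi$ outside $[-\delta/h,\delta/h]$ is at most $4(\pi/8)^{2g'}\le\eta$, where
$$\eta=e^{-g'}\le e^{-cd}. \tag{5}$$

Place $R_0=\lfloor h/(1+5\delta)\rfloor\ge(1-6\delta)h$ arcs of length $(1+2\delta)/h$ on the circle, with gaps of at least $3\delta/h$. Let $\phi_j\ge0$ be the convolution of $\psi$ with the indicator of arc $j$. Then $\phi_j\ge1/2$ on an arc of length $1/h$. Every point is within $\delta/h$ of at most one arc, so
$$\sum_j\phi_j\le1,\qquad\int\phi_j\le\frac2h,\qquad\sum_{j\ne l}\phi_j\phi_l\le2\eta. \tag{6}$$

Define the test inputs
$$a_{ju}=\sqrt h\,z^{L+h+hu}\phi_j\quad(0\le u<pg),\qquad x_{ju}=\sqrt h\,z^{L+h+hu}\phi_j\quad(0\le u<qg).$$
We have $hpg\le(1-\delta)N_1$, $hqg\le(1-\delta)N_2$ and $2L+h+1\le\delta\theta N$. So the exponents of these polynomials lie in $[h,N_1-1-h]$ and $[h,N_2-1-h]$, respectively.

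For a polynomial $\gamma(y)$ of degree at most $(p+q)g-2$, put
$$Y_j\gamma=h\,z^{2L+2h}\,\phi_j^2\,\gamma(z^h).$$
Then $a_{ju}x_{ju'}=Y_j(y^{u+u'})$. On an arc of length $1/h$, the point $z^h$ goes once around the circle. Hence
$$\|Y_j\gamma\|\ge\tfrac14\sqrt h\,\|\gamma\|. \tag{7}$$

**Step 2: A small set of coordinates sees most bands.** Let $\mathcal V$ be the span of all $v(a,x)$. On $\mathcal V$, all the decoders agree with one surjective map $\Pi:\mathcal V\to\mathbb C^N$. Thus
$$\|\Pi v\|\le\kappa\sqrt N\,\|v_{E^c}\|\qquad(v\in\mathcal V,\ |E|\le d). \tag{8}$$

The interference space $\mathcal N=\ker\Pi$ has codimension $n'\ge N>M/2$ in $\mathbb C^M$. Let $Q$ be the orthogonal projection onto $\mathcal N^\perp$. Apply restricted invertibility to the columns of $Q$, with $k=\lfloor(1-\delta)n'\rfloor$. This gives a set $Z$ with $|Z|\ge(1-2\delta)N$ such that $\|Qv\|\ge\delta\|v\|/3$ for all $v$ supported on $Z$.

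Let $I=Z^c$. For $e\in\mathcal N$ we have $Qe_Z=-Qe_I$, so
$$\|e\|\le4\|e_I\|/\delta. \tag{9}$$
For $y\in\mathbb C^N$, let $\sigma y$ be the unique element of $\Pi^{-1}(y)$ whose restriction to $I$ is orthogonal to $\{e_I:e\in\mathcal N\}$. The map $\sigma$ is linear.

By (7) and (8), each matrix $G=4\kappa\sqrt{N/h}\,\sigma Y_j$ satisfies the hypothesis of Lemma 3. By Markov's inequality, there is a single set $T$ with $|T|\le3\delta M$ for which the conclusion holds in all but $3\delta R_0$ bands. Discard the other bands, and put $J=I\cup T$. The number $R$ of remaining bands and the size of $J$ satisfy
$$R\ge(1-9\delta)h,\qquad|J|\le(1-\varepsilon+8\delta)N. \tag{10}$$

Suppose $v\in\mathcal V$ and $\Pi v=Y_j\gamma$. Write $v=\sigma Y_j\gamma+e$ with $e\in\mathcal N$. Orthogonality gives $\|e_I\|\le\|v_I\|$, so (9) gives $\|(\sigma Y_j\gamma)_T\|\le5\|v_J\|/\delta$. Since $N/h\le Cd$, we obtain
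$$\|\gamma\|\le\Lambda\|v_J\|,\qquad\Lambda=C\kappa d^3 .$$

Each coefficient of $\gamma$ is therefore a linear function of $v_J$ of norm at most $\Lambda$. So for each band $j$ and each $0\le t<r$, there is a vector $w_t^{(j)}$, supported on $J$ and of norm at most $\Lambda$, such that
$$w_t^{(j)}\cdot v=\gamma_{tg+g-1}\qquad\text{whenever }v\in\mathcal V,\ \Pi v=Y_j\gamma. \tag{11}$$
Here the dot product is bilinear. Taking $\gamma=0$ shows that $w_t^{(j)}$ annihilates $\mathcal N$.

**Step 3: Different bands barely interact.** For any $w$ that annihilates $\mathcal N$, define the matrix
$$B(w)_{(j,u),(l,u')}=w\cdot v(a_{ju},x_{lu'}).$$
There is a linear functional $H$ with $w\cdot v=H(\Pi v)$ on $\mathcal V$. The Hankel matrix $(H(z^{i+i'}))_{i<N_1,\,i'<N_2}$ equals $U^{\mathsf T}\operatorname{diag}(w)V$, so its Frobenius norm is at most $\|w\|$.

Each value $H(z^n)$ with $h\le n\le N-1-h$ occurs at least $h$ times in that matrix. Let $\hat H=\sum_nH(z^n)z^{-n}$, summed over this range. Then $h\int|\hat H|^2\le\|w\|^2$.

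All products of test inputs have their exponents in the same range. By the Cauchy–Schwarz inequality and (6),
$$|B(w)_{(j,u),(l,u')}|^2\le h^2\Big(\int|\hat H|\phi_j\phi_l\Big)^2\le2h\int|\hat H|^2\phi_j\phi_l .$$
Let "diag" denote the blocks with $j=l$ and "off" the rest. Summing and using (6) again gives
$$\|B(w)_{\rm diag}\|_F^2\le Cg^2\|w\|^2,\qquad\|B(w)_{\rm off}\|_F^2\le C\eta g^2\|w\|^2. \tag{12}$$

**Step 4: A singular matrix with nonsingular diagonal blocks.** Let the $\zeta_j$ be independent and uniform on the unit circle. Put
$$w_t=\sum_j\zeta_jw_t^{(j)},\qquad\Omega=\sum_{t<r}B(w_t)\otimes\mathsf K_t .$$
The matrix $\Omega$ is square, of order $n_\Omega=\chi Rgr\ge(1-12\delta)\chi N$.

Coordinate $i$ of $v$ contributes to $\Omega$ a matrix of rank at most one, tensored with $\sum_t(w_t)_i\mathsf K_t$. Only coordinates in $J$ contribute, so $\operatorname{rank}\Omega\le\chi|J|$. By (10) and $\delta=\varepsilon/40$,
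$$\dim\ker\Omega\ge n_1:=\lceil\varepsilon n_\Omega/2\rceil. \tag{13}$$

Now consider the diagonal block $\Omega_{jj}$. By (11), entry $(u,u')$ of block $(j,j)$ of $B(w_t^{(j)})$ is $\mathbf 1\{u+u'=tg+g-1\}$. Write $u=ig+u_0$ and $u'=i'g+u_0'$ with $0\le u_0,u_0'<g$. The condition becomes $u_0+u_0'=g-1$ and $i+i'=t$.

So the coefficient of $\zeta_j$ in $\Omega_{jj}$ is, up to permutations, a direct sum of $g$ copies of $\mathsf K$. Since $\det\mathsf K$ is a nonzero integer, $\det\Omega_{jj}$ is a polynomial in $\zeta_j$ whose leading coefficient has modulus at least one. Jensen's formula gives $\mathbb E\log|\det\Omega_{jj}|\ge0$. Summing over $j$,
$$\mathbb E\log|\det\Omega_{\rm diag}|\ge0. \tag{14}$$

By (13), we can choose an orthonormal basis whose first $n_1$ vectors lie in $\ker\Omega$. On these vectors, $\Omega_{\rm diag}=-\Omega_{\rm off}$. Hadamard's inequality and the arithmetic–geometric mean inequality give
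$$\eta^{-n_1}|\det\Omega_{\rm diag}|^2\le\Big(\frac{\eta^{-1}\|\Omega_{\rm off}\|_F^2+\|\Omega_{\rm diag}\|_F^2}{n_\Omega}\Big)^{n_\Omega}.$$
We have $\mathbb E\|w_t\|^2\le R\Lambda^2$ and $R\le n_\Omega$. By (12), the fraction therefore has expectation at most $Cg^2\Lambda^2$. Take logarithms and expectations, and use (14) and the concavity of the logarithm:
$$\frac\varepsilon2\log\frac1\eta\le\log(Cg^2\Lambda^2).$$
By (5), this says $cd\le C(\log\kappa+\log d)$. Hence $d\le C\log\kappa$. ∎

### C. Comparison with Polynomial Codes

Polynomial codes are block strategies with the optimal threshold $m+n-1$ [2], [3]. Stability doubles that number.

**Corollary 1.** *Fix $\varepsilon$ and $\theta$. Let $m,n\ge\theta P$ and $m+n\le P$, with $P$ large and $s$ arbitrary.*

1. *If $K\le(2-\varepsilon)(m+n-1)$ and $K\le(1-\varepsilon)P$, then every block strategy has a set $S$ of $K$ processors with $\kappa(S)\ge e^{cP}$.*
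2. *Some block strategy has $\kappa(S)\le P^C$ whenever $|S|\ge2(m+n-1)+\varepsilon P$.*

*Proof.* For part 1, restrict to inputs whose pieces are multiples of the first unit vector. This gives a $(P,1)$ strategy for lengths $m,n$, with no larger condition numbers. Let $d=\lfloor\varepsilon\theta P/2\rfloor$. Apply Theorem 3, with $\varepsilon/2$ and $\kappa=e^{d/C}$, to a set of $K+d$ processors. At least $K$ of them remain, and any $K$ of those have condition number greater than $\kappa$.

For part 2, take the $(P,1)$ strategy of Theorem 2 for lengths $m,n$. Its decoding identities are bilinear, so they remain valid when scalars are replaced by pieces. They produce the sums $\sum_{i+j=t}a_i*x_j$. Shifting and adding these sums is a map of norm at most $\sqrt2$. ∎

## VI. Asymptotic Analysis of Exponents

As in [1], a convolution with output length $\ell$ costs $W(\ell)=C_0\ell\log\ell$, and only the processors' time is counted. Processor $i$ finishes at time $W(\ell)Z_i$, where the $Z_i$ are independent with the shifted Weibull distribution
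$$F(u)=1-e^{-(\mu(u-1))^\alpha}\quad(u\ge1),\qquad F(u)=0\quad(u<1).$$
A strategy *fails* if the set of processors that meet the deadline is not usable.

Let $P^*_b(\tau)$ be the infimum of the failure probability at deadline $\tau W(N/P)$, over all $\ell$ and all $(P,\ell)$ linear strategies. Throughout this section $\tau>0$ is fixed, $P\to\infty$, $N/P\to\infty$, and $\min\{N_1,N_2\}\ge\theta N$.

*Definition:* Let $D_+(\rho\|p)=\rho\log\frac\rho p+(1-\rho)\log\frac{1-\rho}{1-p}$ for $\rho<p$, and let it be zero otherwise. Put
$$\mathcal E(\tau)=\max_{0\le\rho\le1}D_+\big(\rho\,\|\,F(\tau\rho)\big),\qquad\tau_0=\inf_{u>1}\frac u{F(u)} .$$
Thus $\mathcal E(\tau)>0$ exactly when $\tau>\tau_0$.

**Theorem 4.** *Under these assumptions,*
$$\lim-\frac1P\log P_b^*(\tau)=\begin{cases}\mathcal E(\tau)&\text{if }b\ge2P,\\[2pt] \mathcal E(\tau/2)&\text{if }b/\log P\to\infty\text{ and }b/P\to0.\end{cases}$$

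*Proof.* Put $\rho_P=N/(P\ell)$. If $\rho_P>1$, failure is certain. Otherwise, pass to a subsequence on which $\rho_P\to\rho\in[0,1]$. Every such limit is attainable by a choice of $\ell$.

Each processor meets the deadline with probability
$$p_P=F\big(\tau W(N/P)/W(\ell)\big)\longrightarrow p=F(\tau\rho)<1.$$
We use the standard fact that $\Pr[\mathrm{Bin}(P,p_P)\le\rho'_PP]$ has exponent $D_+(\rho'\|p)$ when $0\le\rho'_P\to\rho'$.

Suppose $b\ge2P$. By Theorem 1, every strategy fails when $|S|<\rho_PP$, and the residue strategy fails only then. Maximizing over $\rho$ gives $\mathcal E(\tau)$.

In the second regime, Theorem 2 gives an exponent of at least $D_+(2\rho+\varepsilon\|F(\tau\rho))$ for every $\varepsilon>0$. Letting $\varepsilon\to0$ and maximizing over $\rho$ gives $\mathcal E(\tau/2)$.

For the converse, take $\varepsilon<1-p$ and generate $S$ in two rounds. First include each processor in a set $S'$ with probability $p_P/(1-\varepsilon)$. Then delete each member of $S'$ with probability $\varepsilon$. If $|S'|\le(2-\varepsilon)\rho_PP$, Theorem 3 with $\kappa=2^b$ gives at most $Cb$ members whose deletion forces failure. Therefore
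$$\Pr[\text{failure}]\ge\varepsilon^{Cb}\,\Pr\big[|S'|\le(2-\varepsilon)\rho_PP\big]. \tag{15}$$
Since $b=o(P)$, the exponent is at most $D_+\big((2-\varepsilon)\rho\,\|\,p/(1-\varepsilon)\big)$. As $\varepsilon\to0$, this tends to $D_+(2\rho\|F(\tau\rho))\le\mathcal E(\tau/2)$. ∎

For $\tau_0<\tau<2\tau_0$, finite precision reduces a positive exponent to zero. The next theorem gives the true rate of decay in that range.

**Theorem 5.** *Fix $\tau\in(\tau_0,2\tau_0)$. There are $c,C>0$ such that, for large $P$ and $N/P$ and for $C\log P\le b\le P$,*
$$e^{-Cb}\le P_b^*(\tau)\le e^{-cb}.$$

*Proof.* For $\rho_P\le1$ we have $p_P\le F(\tau\rho_P)\le\min\{F(\tau),\tau\rho_P/\tau_0\}$. Choose $\varepsilon<1-F(\tau)$ with $\tau/\tau_0<(1-\varepsilon)(2-\varepsilon)$. By Markov's inequality, the last probability in (15) is at least a positive constant. This gives the lower bound.

The upper bound is attained by the residue strategy, as shown in Appendix B. ∎

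We can also optimize the large-deadline coefficient introduced in [1]. For a fixed strategy, it is $\lim_{t\to\infty}-t^{-\alpha}\log\Pr[\text{failure at deadline }t]$.

**Corollary 2.** *For $b\ge2P$, the best large-deadline coefficient of a linear strategy is*
$$(1+o(1))\,\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}}\;P\,\Big(\frac\mu{W(N/P)}\Big)^\alpha .$$
*If $b/\log P\to\infty$ and $b/P\to0$, it is asymptotically $2^{-\alpha}$ times this value.*

*Proof.* Let $d_*$ be the least number of stragglers that can cause failure, and let $p$ be the probability of finishing by time $t$. The failure probability lies between $(1-p)^{d_*}$ and $2^P(1-p)^{d_*}$. So the coefficient is $d_*(\mu/W(\ell))^\alpha$.

Let $N/(P\ell)\to\rho$. The best limit of $d_*/P$ is $1-\rho$ in the first regime, by Theorem 1. It is $\max\{1-2\rho,0\}$ in the second, by Theorems 2 and 3. It remains to maximize $\rho^\alpha(1-\rho)$ and $\rho^\alpha(1-2\rho)$. ∎

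## VII. Discussion

Protecting $N$ unrelated products against stragglers is known to cost a factor of two [3]. Convolution escapes this cost algebraically, because polynomial multiplication already carries a Reed–Solomon structure. Theorem 3 shows that, for vectors of comparable lengths, any constant-factor saving over $2N$ protects against only $O(b+\log P)$ stragglers. The reason is that signals in different frequency bands are almost unrelated, and exploiting their remaining relation requires exponential amplification.

The converse assumes linear encoders and a linear decoder that is correct in exact arithmetic. It does not cover approximate decoding, or schemes that quantize the data and compute in a finite field. It also does not cover short filters with $N_1=o(N_2)$. We leave these cases open.

## References

[1] S. Dutta, V. Cadambe and P. Grover, "Coded convolution for parallel and distributed computing within a deadline," *ISIT*, 2017. arXiv:1705.03875.

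[2] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Polynomial codes: an optimal design for high-dimensional coded matrix multiplication," *NIPS*, 2017.

[3] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: fundamental limits and optimal coding," *IEEE Trans. Inf. Theory*, 2020. arXiv:1801.07487.

[4] P. E. Beckmann and B. R. Musicus, "Fast fault-tolerant digital convolution using a polynomial residue number system," *IEEE Trans. Signal Process.*, 1993.

[5] S. Sundaram and C. N. Hadjicostis, "Fault-tolerant convolution via Chinese remainder codes constructed from non-coprime moduli," *IEEE Trans. Signal Process.*, 2008.

[6] M. Fahim and V. R. Cadambe, "Numerically stable polynomially coded computing," arXiv:1903.08326.

[7] A. Ramamoorthy and L. Tang, "Numerically stable coded matrix computations via circulant and rotation matrix embeddings," arXiv:1910.06515.

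[8] S. Tan et al., "Flexible coded distributed convolution computing for enhanced straggler resilience and numerical stability in distributed CNNs," arXiv:2411.01579.

[9] V. Y. Pan, "How bad are Vandermonde matrices?" *SIAM J. Matrix Anal. Appl.*, 2016.

[10] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," *STOC*, 2015.

[11] M. Kaminski and N. H. Bshouty, "Multiplicative complexity of polynomial multiplication over finite fields," *J. ACM*, 1989.

[12] J. M. Landsberg and G. Ottaviani, "New lower bounds for the border rank of matrix multiplication," arXiv:1112.6007.

[13] A. W. Marcus, D. A. Spielman and N. Srivastava, "Ramanujan graphs and the solution of the Kadison–Singer problem," *ICM*, 2014. arXiv:1408.4421.

[14] D. V. Chudnovsky and G. V. Chudnovsky, "Algebraic complexities and algebraic curves over finite fields," *J. Complexity*, 1988.

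[15] G. L. Matthews and P. Soto, "Algebraic geometric rook codes for coded distributed computing," arXiv:2405.09746.

[16] M. Magee, F. Naud and D. Puder, "A random cover of a compact hyperbolic surface has relative spectral gap $3/16-\varepsilon$," arXiv:2003.10911.

[17] J. Jorgenson and J. Kramer, "Bounds on canonical Green's functions," *Compositio Math.*, 2006.

[18] I. Chavel, *Eigenvalues in Riemannian Geometry*, Academic Press, 1984.

[19] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.

## Appendix A: Proofs of the Two Tools

*Proof of Lemma 2.* Let $\mathcal P_n$ be the space of polynomials of degree less than $n$. Let $\mathsf K_t$ be the map $\omega\mapsto z^t\wedge\omega$ from $\bigwedge^{p-1}\mathcal P_r$ to $\bigwedge^p\mathcal P_r$, written in monomial bases. Wedging with a nonzero vector has rank $\chi$. Also $p\binom rp=q\binom r{p-1}=\chi r$, so $\mathsf K$ is square.

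The matrix $\mathsf K$ sends $f'\otimes\omega$, with $f'\in\mathcal P_q$, to the map $f\mapsto(ff')\wedge\omega$ on $\mathcal P_p$. We show that it is onto.

Fix $r$ distinct nodes, with Lagrange basis $e_\lambda$. Take a set $\mathcal A$ of $p$ nodes and a node $\lambda_0\in\mathcal A$. Put
$$f'=\prod_{\lambda\notin\mathcal A}(z-\lambda),\qquad\omega=\bigwedge_{\lambda\in\mathcal A\setminus\{\lambda_0\}}e_\lambda .$$
The image of $f'\otimes\omega$ is a nonzero multiple of $f\mapsto f(\lambda_0)\bigwedge_{\lambda\in\mathcal A}e_\lambda$. As $\lambda_0$ and $\mathcal A$ vary, these maps span the target. ∎

*Proof of Lemma 3.* Let $k=\lfloor\delta d\rfloor$. Take independent sets $T_1,\dots,T_k$, each containing every coordinate independently with probability $1/d$. They can be coupled so that their union lies in $T$. With independent standard complex Gaussians $\mathsf g_{ji}$, define the random functionals
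$$\xi_j(\gamma)=\sum_{i\in T_j}\mathsf g_{ji}(G\gamma)_i .$$

Fix a unit vector $\gamma$ and put $t_i=\min\{d|(G\gamma)_i|^2,1\}$. Then $\sum_it_i\ge d$. Indeed, either at least $d$ of the $t_i$ equal one, or we may erase those coordinates and apply the hypothesis.

Thus $\sum_{i\in T_j}t_i$ has mean at least one and variance at most its mean. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $1/8$. In that case $\operatorname{Re}\xi_j(\gamma)$ is a centered Gaussian of variance at least $1/(4d)$. Hence
$$\Pr\big[\operatorname{Re}\xi_j(\gamma)\ge1/(2\sqrt d)\big]>1/60 .$$

As conditions on $\xi_j\in\mathbb R^{2n}$, these events are half-spaces, a class of VC dimension $2n+1$. By the $\epsilon$-net theorem [19], $O(n+\log(1/\delta))$ independent samples meet every half-space of probability above $1/60$, with probability at least $1-\delta/2$. Since $d\ge C(\delta)n$, we have enough samples. With that probability, $\max_j|\xi_j(\gamma)|\ge\|\gamma\|/(2\sqrt d)$ for all $\gamma$.

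Finally, $|\xi_j(\gamma)|\le\beta_j\|(G\gamma)_T\|$, where $\beta_j$ is the norm of the Gaussian functional on the subspace $\{(G\gamma)_{T_j}\}$. That subspace has dimension at most $n$, so $\mathbb E\beta_j^2\le n$. With probability at least $1-\delta/2$, we have $\sum_j\beta_j^2\le2kn/\delta\le2d^2$. On both events,
$$\|(G\gamma)_T\|\ge\frac{\|\gamma\|}{3d^{3/2}}\ge\frac{\|\gamma\|}{d^2}.\qquad∎$$

## Appendix B: The Residue Strategy with Random Stragglers

**Lemma 4.** *Fix $\rho,\xi>0$ with $\rho+2\xi<1$. Let $P$ be large, $k=\lceil N/\ell\rceil\le\rho P+1$ and $1\le B\le\xi P/2$. Suppose that, for every $n$, any $n$ cyclically consecutive processors include at most $(1-\rho-2\xi)n+B$ stragglers. Then the residue strategy has $\kappa(S)\le P^2e^{CB}$.*

*Proof.* Identify processors with $P$-th roots of unity, and rotate so that a given straggler is $1$. We construct a polynomial $Q$ of degree at most $P-k-1$ that vanishes at all other stragglers, with $Q(1)\ne0$ and $|Q|\le e^{CB}|Q(1)|$ on the unit circle.

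This suffices. If $\deg f<k$, then $zf(z)Q(z)$ sums to zero over the $P$-th roots. So $|f(1)|\le e^{CB}\sum_{z\in S}|f(z)|$. The same holds at every straggler, and hence $\|f\|\le e^{CB}\sqrt P\,\|f|_S\|$. The encoders contribute a further factor of at most $P$.

To construct $Q$, put $\beta=1-\rho-\xi$. Cut the roots into consecutive groups of sizes between $\lceil B/\xi\rceil$ and $2\lceil B/\xi\rceil$. At most a fraction $\beta$ of each group straggles. So the stragglers can be enlarged to a set $E$ that contains exactly $\lfloor\beta n\rfloor$ of the first $n$ roots whenever $n$ ends a group. On every arc, the number of points of $E$ differs from its proportional share by $O(B)$.

Let $Q_0(z)=\prod_{e\in E}(z-e)$, $Q_1=Q_0/(z-1)$ and $r=1+B/P$. For $|z|=|e|=1$ we have $|rz-e|^2=(r-1)^2+r|z-e|^2$. Also $|1-e^{2\pi\mathrm ij/P}|\ge4|j|/P$ for $|j|\le P/2$. These facts give
$$\frac{|Q_1(z)|}{|Q_1(r)|}\le\frac{|Q_0(rz)|}{|Q_0(r)|},\qquad\frac{|Q_1(r)|^2}{|Q_1(1)|^2}\le r^P\prod_{j\ne0}\Big(1+\frac{B^2}{16j^2}\Big)\le e^{CB}.$$

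The function $e\mapsto\log|rz-e|-\log|r-e|$ has mean zero on the circle. Its total variation is at most
$$\int\Big|\frac1{rz-e}-\frac1{r-e}\Big|\,|de|\le C\log\Big(2+\frac{P|z-1|}B\Big).$$
To see this, bound the two terms separately where $|e-1|\le2|z-1|$. Elsewhere the integrand is $O(|z-1|/|e-1|^2)$.

Integrating by parts against the $O(B)$ discrepancy of $E$, and combining with the previous bounds, we get
$$|Q_1(z)|\le|Q_1(1)|\,\big(2+P|z-1|/B\big)^{n_2}$$
for a positive integer $n_2=O(B)$. Put $n_3=\lfloor\xi P/(2n_2)\rfloor+1\ge cP/B$ and
$$Q(z)=Q_1(z)\Big(\frac{1+z+\dots+z^{n_3-1}}{n_3}\Big)^{n_2}.$$
The fraction equals one at $z=1$, and its modulus is at most $\min\{1,2/(n_3|z-1|)\}$. So $|Q|\le e^{CB}|Q(1)|$ on the circle. Finally, $\deg Q\le\beta P-1+\xi P/2\le P-k-1$. ∎

*Proof of the upper bound in Theorem 5.* Since $\tau>\tau_0$, there are $\rho,\xi>0$ with $F(\tau\rho)>\rho+3\xi$. Take $\ell=\lceil N/(\rho P)\rceil$. For large $N/P$, each processor straggles with probability at most $1-\rho-3\xi$.

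By Hoeffding's inequality, a given run of $n$ processors violates the hypothesis of Lemma 4 with probability at most $e^{-2(\xi n+B)^2/n}\le e^{-8\xi B}$. There are at most $P^2$ runs.

Take $B=\lfloor c_1b\rfloor$ for a small constant $c_1$. For $C\log P\le b\le P$ with $C$ large, the bound of Lemma 4 is at most $2^b$. The failure probability is therefore at most $P^2e^{-8\xi B}\le e^{-cb}$. ∎
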